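# Proximal indirect comparison on any effect scale: complete criteria for identification and double robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study indirect comparisons between randomized trials whose populations differ in unmeasured effect modifiers. Proxies are known to correct such comparisons when the risk difference is transportable, but applications commonly transport odds ratios or hazard ratios. For any network of trials and any pointwise restriction on the latent risks, we give a necessary and sufficient condition for proxies to identify a target population mean. For analytic transport formulas, we then prove that a doubly robust estimating function with finitely many bridge functions exists if and only if the formula is rational. For two trials and a link $g$, both questions are decided by $1/g'$. The existing proximal design identifies the effect exactly when $1/g'$ is constant. An exclusion restriction extends this exactly to linear $1/g'$, and a further proxy in the target trial extends it to all links. Double robustness is possible exactly when $1/g'$ is a polynomial of degree at most two. For the odds ratio, three outcome bridge functions are necessary and sufficient.

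## 1 Introduction

An anchored indirect comparison contrasts two treatments from separate randomized controlled trials (RCTs) through an arm that the trials share (Bucher et al., 1997). It allows baseline risks to differ between the trials and assumes that a relative effect does not. Population adjustment makes this assumption conditional on covariates, and therefore requires the relevant effect modifiers to be measured (Phillippo et al., 2018).

Su et al. (2024) removed that requirement by adapting proximal causal inference (Miao et al., 2018; Cui et al., 2024). They use an adjustment proxy in both trials and a reweighting proxy in the source trial to identify the target effect and estimate it doubly robustly. Their transportability assumption concerns a difference of means, and they leave networks of trials to future work. For binary and survival outcomes, however, evidence synthesis is usually conducted on a ratio scale and often over a network (Phillippo et al., 2020). The missing risk is then a nonlinear function of several latent risks from different trials.

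We determine what proxies can achieve in this setting. Theorem 1 characterizes the identified estimands for arbitrary networks and transportability assumptions. It yields a classification of effect scales and complete graphical criteria for the risk difference, risk ratio and odds ratio. Theorem 2 gives doubly robust estimators based on linear systems of bridge equations that are coupled across trials. Theorem 3 is its converse: any doubly robust estimating function, however nonlinear, forces the estimand to be represented by such a system. One consequence is that the logit is, up to affine transformation, the only analytic link onto the real line that admits doubly robust proximal estimation.

## 2 Indirect comparison on a general scale

Let $S$ index finitely many trials, with $S=0$ the target. A pair $(s,a)$ is an *arm* if trial $s$ assigns treatment $a$. The outcome $Y$ takes finitely many values, and $Y(a)$ is the potential outcome. Let $X$ be the baseline covariates and $U$ the effect modifiers, some of them unmeasured. All variables take values in standard Borel spaces. To shorten notation, we include $X$ as a component of $U$ and of each proxy below.

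The latent risk table $\mu(u)$ has entries
$$
\mu_{say}(u)=\mathrm{pr}\{Y(a)=y\mid U=u,S=s\}
$$
for all trials and treatments, including pairs that are not arms. A transportability assumption is specified by a Borel set $D$ of tables with positive entries.

**Assumption 1.**

(i) (Consistency and randomization) $Y=Y(A)$. Given $(X,S)$, the treatment $A$ is independent of $U$, the proxies and the potential outcomes. The probabilities $e_s(a\mid X)=\mathrm{pr}(A=a\mid X,S=s)$ are known and bounded away from zero for every arm.

(ii) (Positivity) The law of $U$ in the target has a density $\rho_s$ with respect to its law in trial $s$, and $\rho_s$ is bounded above and away from zero.

(iii) (Transportability) $\mu(U)\in D$ almost surely.

For a bounded Borel function $F$ on $D$, the target parameter is
$$
\theta=E[F\{\mu(U)\}\mid S=0].
$$

Our main example has a binary outcome, for which we write $m_{sa}=m_{sa1}$. A *link* is a real analytic function $g$ on $(0,1)$ with $g'>0$. Transportability on the scale $g$ is expressed by
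$$
D_g=\{m:\ g(m_{sa})=\alpha_s+\beta_a\text{ for some real numbers }\alpha_s,\beta_a\}.
$$
Both the trial effects and the treatment effects may depend arbitrarily on $U$. The *two-trial comparison* has source arms $(1,0)$ and $(1,1)$, target arm $(0,0)$, and
$$
F(m)=m_{01}=g^{-1}\{g(m_{00})+g(m_{11})-g(m_{10})\}. \tag{1}
$$
Here $\theta=E\{Y(1)\mid S=0\}$. The mean under the target's own active treatment is identified by randomization, so $\theta$ is all that an indirect comparison lacks.

## 3 Identifiability from proxies

### 3.1 A necessary and sufficient condition

Every trial records $(A,Y)$ and an adjustment proxy $W$. Some trials also record a reweighting proxy $Z$. For some arms, the analyst may further assume that $W$ is related to the outcome only through $U$.

**Assumption 2** (Proxies).

(i) $W\perp\!\!\!\perp S\mid U$.

(ii) $Z\perp\!\!\!\perp\{W,Y(a)\}\mid(U,S=s)$ for every arm $(s,a)$ of a trial that records $Z$.

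(iii) (Exclusion) $W\perp\!\!\!\perp Y(a)\mid(U,S=s)$ for a specified, possibly empty, set of arms.

Each arm therefore has one of four types, which we also attach to its entries in the risk table.

| | Exclusion assumed | Exclusion not assumed |
|---|---|---|
| $Z$ recorded | R | V |
| $Z$ not recorded | C | N |

In the design of Su et al. (2024), the source arms have type V and the target arms have type N. Write $Kh(u)=E\{h(W)\mid U=u\}$.

**Assumption 3** (Relevance).

(i) If trial $s$ records $Z$, then $E\{f(U)\mid Z,S=s\}=0$ implies $f(U)=0$ for square-integrable $f$.

(ii) Every polynomial in the entries of $\mu(U)$ of types R and V equals $Kh(U)$ for some square-integrable $h$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. We call $\theta$ *identified* if it agrees at any two laws in $\mathcal P$ with the same observed distribution. A law is *finite* if $X$ is constant, $U$, $W$ and $Z$ take the same finite number of values, and the matrices
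$$
K(u,w)=\mathrm{pr}(W=w\mid U=u),\qquad J_s(z,u)=\mathrm{pr}(Z=z,U=u\mid S=s)
$$
are invertible with positive entries. Such matrices guarantee Assumption 3. A continuous example is given in §5.

For a table $m$, define four column vectors:

- $r(m)$ contains all entries of type R;
- $v(m)$ contains the constant $1$ and all entries of type V;
- $c(m)$ contains the constant $1$ and the target's entries of type C;
- $\nu(m)$ contains the target's entries of type N.

**Theorem 1** (Identifiability). *The parameter $\theta$ is identified if and only if there are a matrix-valued function $f$ and a constant vector $\gamma$ such that*
$$
F(m)=c(m)^{\mathrm T}f\{r(m)\}\,v(m)+\gamma^{\mathrm T}\nu(m)\qquad\text{for all }m\in D. \tag{2}
$$
*If (2) fails, two finite laws in $\mathcal P$ have the same observed distribution and different values of $\theta$.*

The proof is in Supplementary Material §S1. Risks of type R may enter the estimand in any way. Once they are fixed, the risks of types C and V may enter only bilinearly. No smoothness is required, and $D$ may encode consistency around loops, monotonicity or other structural knowledge. When (2) fails, identification fails even with full-rank proxies and a known number of latent classes.

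### 3.2 Effect scales and networks

Put $\omega=1/g'$. Thus $\omega(x)$ equals $1$, $x$ and $x(1-x)$ for the risk difference, risk ratio and odds ratio.

**Corollary 1** (Scales). *Consider the two-trial comparison with $Z$ recorded in the source.*

1. *If exclusion is assumed for no arm, then $\theta$ is identified if and only if $\omega$ is constant, whether or not the target records $Z$.*
2. *If exclusion is assumed for every arm and the target does not record $Z$, then $\theta$ is identified if and only if $\omega$ is a polynomial of degree at most one.*
3. *If exclusion is assumed for every arm and the target records $Z$, then $\theta$ is identified for every link.*

For a network, form the bipartite graph whose vertices are trials and treatments and whose edges are arms. When $U$ is measured, any path from the target to a treatment identifies that treatment's target mean. When $U$ is hidden, the usable paths depend on the scale.

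**Corollary 2** (Networks). *Let $D=D_g$ and $\theta=E\{Y(b)\mid S=0\}$, where $(0,b)$ is not an arm. For each of the following links, $\theta$ is identified if and only if trial $0$ is joined to treatment $b$ by a path of the stated kind.*

1. *(Identity) Every arm belongs to the target or to a trial that records $Z$.*
2. *(Logarithm) Every arm has type R, except that the first may have type C, and at most one arm, traversed from trial to treatment, may have type V.*
3. *(Logit) Every arm has type R.*

Both corollaries are proved in §S2. For instance, transporting a risk ratio between two trials needs exclusion only in the shared arms, so $W$ may directly affect the response to the active treatment.

The counterexamples in Theorem 1 are specially constructed. The next result, proved in §S3, shows that the failure for the odds ratio also occurs throughout a large class of ordinary laws.

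**Proposition 1.** *Consider the two-trial comparison with the logit link, constant $X$, source arms of type R and a target arm of type C. Let $P\in\mathcal P$, and let $\pi$ be the target law of $U$. Suppose that $\mu_{00}$ is bounded away from $0$ and $1$. Suppose also that, for some probability measure $\lambda$, the source law of $(Z,U)$ has a density with respect to $\lambda\otimes\pi$ that is bounded above and away from zero. If*
$$
\pi\{\mu_{10}\ne\mu_{11},\ \mathrm{var}_\pi(\mu_{00}\mid\mu_{10},\mu_{11})>0\}>0,
$$
*then another law in $\mathcal P$ has the same observed distribution as $P$ and a different value of $\theta$.*

### 3.3 Connections to other work on proxies

Xu et al. (2026) study conflicting trials on additive and multiplicative scales under parametric latent regression models. Li et al. (2022) identify a conditional odds ratio parameter under outcome-dependent sampling. Here the relative effects and baseline risks are unrestricted functions of $U$, and the conditions are necessary as well as sufficient.

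A second literature recovers the whole latent law from three conditionally independent measurements (Hu and Schennach, 2008; Kuroki and Pearl, 2014; Deaner, 2022). Guo et al. (2026) build multiply robust estimators on that identification. These arguments require the third measurement to distinguish all values of $U$. A few outcome probabilities cannot be expected to do so when $U$ has many continuous components, and we make no such assumption.

The closest precursor of Theorem 1 is Mazaheri et al. (2024). For finitely many latent classes in one population, they identify moments of latent treatment effects recursively and separate several levels of identifiability by examples. The sufficiency part of our proof runs their recursion across trials. Our contribution is the exact criterion (2), and in particular its necessity for every design and every set $D$.

## 4 Doubly robust estimation and its limits

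### 4.1 Bridge systems

A *bridge system of order $d$* for $F$ is a representation
$$
F(m)=\ell_0(m)+\ell(m)^{\mathrm T}L(m)^{-1}b(m),\qquad m\in D, \tag{3}
$$
with $L(m)$ an invertible $d\times d$ matrix, subject to two requirements.

- Each row $i$ is assigned to a trial $s(i)$ that records $Z$. The row $L_i$ is affine in that trial's entries of type R, and $b_i$ is affine in the entries of that trial's arms.
- The vector $\ell$ is affine in the target's entries of type R or C, and $\ell_0$ is affine in the entries of the target's arms.

**Lemma 1.** *If (2) holds and the entries of $f$ are rational functions whose denominators do not vanish on $r(D)$, then $F$ has a bridge system.*

The lemma adapts the classical linearization of rational expressions, familiar from determinantal representations (Valiant, 1979).

For an entry $j=(s,a,y)$ of an arm, let $\tilde Y_j=1(A=a,Y=y)/e_s(a\mid X)$. A tilde on $L_i$, $b_i$, $\ell$ or $\ell_0$ means that each $m_j$ is replaced by $\tilde Y_j$. For square-integrable $\mathbb R^d$-valued functions $h(W)$ and $q(Z)$, define
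$$
\psi_s(h,q)=1(s=0)\{\tilde\ell_0+\tilde\ell^{\mathrm T}h(W)\}+\sum_{i:s(i)=s}q_i(Z)\{\tilde b_i-\tilde L_ih(W)\},
$$
and let $\Theta(h,q)=\sum_sE\{\psi_s(h,q)\mid S=s\}$. The outcome and participation bridge equations are
$$
E\{\tilde b_i-\tilde L_ih(W)\mid Z,S=s(i)\}=0\qquad(i=1,\dots,d), \tag{4}
$$
$$
\sum_iE\{q_i(Z)\tilde L_i\eta(W)\mid S=s(i)\}=E\{\tilde\ell^{\mathrm T}\eta(W)\mid S=0\}\qquad\text{for all }\eta\in L_2(W)^d. \tag{5}
$$
Both involve only observed variables.

**Assumption 4.** There is a square-integrable $h^u$ with $Kh^u=(L^{-1}b)\circ\mu$, and (5) has a square-integrable solution.

A sufficient condition for (5) is
$$
E\{q_i(Z)\mid U,S=s(i)\}=\rho_{s(i)}(U)\,(\ell^{\mathrm T}L^{-1})_i\{\mu(U)\}\qquad(i=1,\dots,d). \tag{6}
$$
In particular, every finite law satisfies Assumption 4.

Take independent random samples of sizes $n_s$ from the trials, with $n=\sum_sn_s$ and $n_s/n\to p_s>0$. We use cross-fitting (Chernozhukov et al., 2018). Split each sample in half and estimate $(\hat h,\hat q)$ from the first halves. Average $\psi_s(\hat h,\hat q)$ over the second half of trial $s$, and sum over $s$. Repeat with the halves exchanged, and let $\hat\theta$ be the mean of the two results.

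**Theorem 2.** *Suppose that $F$ has a bridge system and Assumptions 1, 2 and 4 hold. Then (4) has a solution. For any solutions $h^*$ of (4) and $q^*$ of (5),*
$$
\Theta(h,q)-\theta=-\sum_iE\{(q_i-q_i^*)(Z)\,\tilde L_i(h-h^*)(W)\mid S=s(i)\}. \tag{7}
$$
*Suppose also that the estimators $\hat h,\hat q$ from both splits are uniformly bounded and converge in $L_2$, in probability, to fixed functions $\bar h,\bar q$.*

1. *If $\bar h$ solves (4) or $\bar q$ solves (5), then $\hat\theta$ is consistent.*
2. *If both hold and $\|\hat h-\bar h\|\,\|\hat q-\bar q\|=o_P(n^{-1/2})$, then $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance $\sum_s\mathrm{var}\{\psi_s(\bar h,\bar q)\mid S=s\}/p_s$.*

Lemma 1 and Theorem 2 are proved in §S4. Identity (7) is a vector form of the mixed bias property (Rotnitzky et al., 2021). It requires neither completeness nor unique bridge functions.

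### 4.2 When a doubly robust estimating function exists

The construction above covers only rational $F$. One might hope to reach other estimands through estimating functions that are nonlinear in their nuisance functions. This does work when $U$ is measured. If $F$ is a smooth function of one risk $\mu(U)=E(Y\mid U)$, then
$$
F(h)+\frac{F(q)-F(h)}{q-h}(Y-h),
$$
extended continuously to $h=q$, has conditional mean $F\{\mu(U)\}$ whenever $h=\mu(U)$ or $q=\mu(U)$. We show that no such device is available with proxies.

Fix the design probabilities $p_{sa}=\mathrm{pr}(S=s,A=a)$. We consider the most favourable design, in which every arm has type R.

A *doubly robust estimating function of order $d$* is a collection of locally Lipschitz functions $\Psi_{say}:\mathbb R\times\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$, for some finite $d'$, with the following property. For every finite law in $\mathcal P$, there are functions $h_0$ and $q_0$ such that
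$$
E[\Psi_{SAY}\{t,h(W),q(S,Z)\}]=0
$$
has the unique root $t=\theta$ whenever $h=h_0$ or $q=q_0$, the other function being arbitrary. Nothing is assumed about how $h_0$ and $q_0$ are defined or how they vary with the law.

**Theorem 3.** *Suppose that every arm has type R, and that $\{(r(m),F(m)):m\in D\}$ is the image of a connected open Euclidean set under a real analytic map.*

1. *If a doubly robust estimating function of order $d$ exists, then there are coefficients $L,b,\ell,\ell_0$ of the form required for a bridge system, of order at most $d$, such that $\det L$ is not identically zero on $D$ and (3) holds wherever $\det L\neq0$.*
2. *Suppose in addition that, after dropping one outcome category per arm, $r(D)$ is a connected open set and $F$ is an analytic function of $r$. Then a doubly robust estimating function of finite order exists if and only if $F$ is rational.*

The proof, in §S5, rests on a dimension count. With $k$ latent classes, the law of $W$ given $U$ has $k(k-1)$ parameters, whereas $h_0$ has only $kd$. Robustness can therefore impose at most $d$ independent linear restrictions on an average class. Those restrictions supply the rows of $L$.

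**Corollary 3.** *Suppose that every arm has type R.*

1. *In the two-trial comparison, a doubly robust estimating function of finite order exists if and only if $\omega$ is a polynomial of degree at most two. Up to affine transformation, the logit is the only such link that maps $(0,1)$ onto $\mathbb R$.*
2. *Suppose the network is a path from trial $0$ to treatment $b$ through $J\geq1$ source trials, the link is the logit, and $F(m)=m_{0b}$. The least order of a doubly robust estimating function is $2J+1$.*

The proof is in §S6. Double robustness is known to depend on the link in partially linear regression (Robins and Rotnitzky, 2001; Tchetgen Tchetgen et al., 2010). The obstruction here arises from the latent variable and holds for every choice of finitely many bridge functions. The condition on $\omega$ is the quadratic variance condition of Morris (1982), with $g$ in the role of the canonical link. Table 1 collects the conclusions.

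**Table 1.** Effect scales in the two-trial comparison.

| $1/g'$ | Examples | Identified without exclusion | Identified with exclusion, $Z$ in source only | Identified with exclusion, $Z$ in both | Finite-order double robustness |
|---|---|---|---|---|---|
| Constant | Risk difference | Yes | Yes | Yes | Yes |
| Degree one | Risk ratio, survival ratio | No | Yes | Yes | Yes |
| Degree two | Odds ratio | No | No | Yes | Yes |
| Any other | Probit, complementary log-log | No | No | Yes | No |

## 5 Examples

### 5.1 The odds ratio

For two trials, the minimal system has one equation for each arm:
$$
\begin{aligned}
E\{Yh_1(W)+(1-Y)h_2(W)-Y\mid Z,A=0,S=0\}&=0,\\
E\{(1-Y)h_2(W)+Yh_3(W)\mid Z,A=0,S=1\}&=0,\\
E\{Yh_3(W)+(1-Y)h_1(W)\mid Z,A=1,S=1\}&=0.
\end{aligned}
$$
The target risk is $\theta=E\{h_1(W)\mid S=0\}$. To see why, let $\kappa(U)$ be the latent odds ratio. At the latent level, the last two equations give $Kh_2=Kh_1/\kappa$. The first then gives $Kh_1=\kappa\mu_{00}/(1-\mu_{00}+\kappa\mu_{00})$, which is (1). Thus a noncollapsible measure is transported by solving a linear instrumental variable problem.

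The assumptions allow continuous modifiers of any dimension. Let $U\in[0,1]^p$, with infinitely differentiable risks and density ratios. Form $W$ and $Z$ by adding independent standard Laplace errors to the coordinates of $U$. Completeness holds because the Laplace characteristic function has no zeros. For smooth compactly supported $f$, the function $h=\prod_{l=1}^p(1-\partial_l^2)f$ satisfies $Kh=f$. Hence Assumptions 3 and 4 hold with bounded bridge functions. These laws also meet the boundedness conditions of Proposition 1.

### 5.2 Hazard ratios in discrete time

Let $Y$ indicate failure in period one, failure in period two, or survival. Write $x_1,x_2$ for the latent failure probabilities under placebo in the target, and $\kappa_1,\kappa_2$ for the latent hazard ratios in the source. Transporting these ratios gives the survival probability
$$
F=(1-\kappa_1x_1)\Big(1-\frac{\kappa_2x_2}{1-x_1}\Big).
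$$
This is not affine in $(x_1,x_2)$, so by Theorem 1 the target must record $Z$. It is rational with nonvanishing denominators, so Lemma 1 and Theorem 2 give a doubly robust estimator when all arms have type R.

## 6 Discussion

The choice of effect scale determines which proxies a trial should collect. An investigator who expects an odds ratio to transport needs a reweighting proxy in the target trial, together with an adjustment proxy that is excluded from the outcome. Neither is needed for a risk difference.

The negative results have a definite scope. Theorem 1 concerns the model $\mathcal P$. Assumptions of another kind, such as a parametric measurement model or distinct source risks for all latent classes, can identify more. Theorem 3 concerns exact double robustness with finitely many bridge functions, and does not rule out root-$n$ estimation for other links. We have not derived efficiency bounds or convergence rates for particular estimators of the bridge functions. Networks with several usable paths are overidentified, and the efficient combination of those paths remains open.

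---

# Supplementary material: proofs

Assumptions 1 and 2 imply that, for an entry $j$ of an arm of trial $s$,
$$
\begin{gathered}
E(\tilde Y_j\mid U,Z,S=s)=\mu_j(U),\qquad E\{h(W)\mid U,Z,S=s\}=Kh(U),\\
E\{\tilde Y_jh(W)\mid U,Z,S=s\}=\mu_j(U)\,Kh(U)\quad\text{if $j$ has type R or C}.
\end{gathered}\tag{S1}
$$
Here $Z$ is omitted if it is not recorded. By positivity and Assumption 2(i), null sets and square integrability for functions of $U$ or $W$ are the same in all trials.

## S1 Proof of Theorem 1

### Sufficiency

Let $P,P'\in\mathcal P$ have the same observed distribution, and mark quantities under $P'$ by a prime. Call a function $x(m)$ *shared* if one square-integrable $h$ satisfies both $Kh=x\circ\mu$ and $K'h=x\circ\mu'$. The constant $1$ is shared.

Let $j$ be an entry of type V in trial $s$, and choose $h$ with $Kh=\mu_j$. By (S1),
$$
E\{\tilde Y_j-h(W)\mid Z,S=s\}=0.
$$
This is a property of the observed distribution, so it holds under $P'$. Now (S1) and completeness under $P'$ give $K'h=\mu_j'$. Thus every component of $v$ is shared.

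Next, let $x$ be a polynomial in $(r,v)$ that is shared through $h$, and let $j$ be an entry of type R in trial $s$. Choose $h^+$ with $Kh^+=\mu_j\,(x\circ\mu)$. Then
$$
E\{\tilde Y_jh(W)-h^+(W)\mid Z,S=s\}=0,
$$
and the same argument shows that $m_jx(m)$ is shared. By induction, $r^\alpha v_l$ is shared for every monomial $r^\alpha$ and every component $v_l$.

Let $h$ be the function through which $r^\alpha v_l$ is shared. Under either law, the target mean of $c_ir^\alpha v_l$ equals $E\{h(W)\mid S=0\}$ if $c_i=1$, and equals $E\{\tilde Y_jh(W)\mid S=0\}$ if $c_i=m_j$. A finite signed measure on a cube is determined by its moments. Hence $P$ and $P'$ give the same target law of $r$ and, almost everywhere, the same matrix
$$
M(t)=E(vc^{\mathrm T}\mid r=t,S=0).
$$
For almost every $t$, the conditional law of the table given $r=t$ is concentrated on $\{m\in D:r(m)=t\}$. So (2) yields
$$
E(F-\gamma^{\mathrm T}\nu\mid r=t,S=0)=\mathrm{tr}\{f(t)M(t)\}
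$$
under both laws. This step does not need $f$ to be measurable. The target mean of $\nu$ is identified by (S1), and therefore $\theta=\theta'$.

### Necessity

Suppose that (2) fails.

*Step 1: a separating signed measure.* We use twice the fact that a linear functional vanishing on the common kernel of finitely many linear functionals is a linear combination of them.

Let $\mathcal D$ be the space of finitely supported signed measures on $D$ that annihilate every function $c_iv_l1(r=t)$. Suppose that every $\delta\in\mathcal D$ with $\delta(\nu)=0$ had $\delta(F)=0$. Then, for some $\gamma$, all of $\mathcal D$ would annihilate $F-\gamma^{\mathrm T}\nu$. Considering measures supported on a single level set of $r$, we would find that $F-\gamma^{\mathrm T}\nu$ is a linear combination of the products $c_iv_l$ on each level set. That is (2). Hence there is $\delta\in\mathcal D$ with
$$
\delta(\nu)=0,\qquad\delta(F)\ne0.
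$$
Let it put masses $\delta_1,\dots,\delta_p$ at tables $m^1,\dots,m^p$.

*Step 2: a finite law.* Let $U$ take the $2p$ values $(i,e)$, where $1\le i\le p$ and $e\in\{1,2\}$, and set $\mu(i,e)=m^i$. Its laws in the trials are the row vectors
$$
\pi_0(i,e)=\frac{e}{3p},\qquad\pi_s(i,e)=\frac1{2p}\quad(s\ne0).
$$
Take an invertible stochastic matrix $K$ with positive entries, and let $J_s=K^{\mathrm T}\mathrm{diag}(\pi_s)$. Draw the proxies and potential outcomes independently given $(U,S)$. This defines a finite law $P\in\mathcal P$.

Regard $\mu_j$ as a column vector, and write $M_j=\mathrm{diag}(\mu_j)$. The observed distribution is described by the matrices $J_sM_jK$ for entries of types R and V, and the vectors $\pi_sM_jK$ for entries of types C and N.

*Step 3: a perturbation.* Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the span of the vectors $[c_l(m^i)1\{r(m^i)=t\}]_{i\le p}$, over all $l$ and $t$. This span is a direct sum over level sets of $r$, so $\Pi$ commutes with multiplication by functions of $r$. Define a matrix $H$ by its action on row vectors:
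$$
(\partial\xi)_i=3p\{\xi(i,2)-\xi(i,1)\},\qquad(\xi H)(i,e)=\tfrac12\delta_i(\Pi\,\partial\xi)_i.
$$
Since $\partial\pi_0=\mathbf 1$, we have $(\pi_0H)(i,e)=\delta_i/2$. For $s\ne0$ we have $\pi_sH=0$. The following hold for entries $j$ of trial $s$.

(a) For type R, $HM_j=M_jH$, by the commutation property of $\Pi$.

(b) For type V, $H\mu_j=0$, and also $H\mathbf 1=0$. Both follow from $\delta\in\mathcal D$.

(c) For type C, $\pi_sM_jH=\pi_sHM_j$. Both sides vanish if $s\ne0$, and both have entries $\delta_im^i_j/2$ if $s=0$.

(d) For type N, $\pi_sH\mu_j=0$. For $s=0$, this follows from $\delta(\nu)=0$.

*Step 4: an indistinguishable law.* For small $\varepsilon>0$, put
$$
B=I+\varepsilon H,\qquad\pi_s'=\pi_sB,\qquad J_s'=J_sB,\qquad K'=B^{-1}K.
$$
These probability vectors and matrices have positive entries, and $J'_s$ and $K'$ are invertible. They are correctly normalized because $B\mathbf 1=\mathbf 1$.

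For $j=(s,a,y)$, define $N_j(u,w)=\mathrm{pr}'\{W=w,Y(a)=y\mid U=u,S=s\}$ by
$$
N_j=\begin{cases}
B^{-1}M_jK&\text{for type V},\\
M_jK'+\mathbf 1(\pi_sM_jK-\pi_s'M_jK')&\text{for type N},\\
M_jK'&\text{otherwise}.
\end{cases}
$$
Each $N_j$ tends to the positive matrix $M_jK$ as $\varepsilon\to0$. In every case $\sum_yN_{say}=K'$; for type N this uses $\pi_s'K'=\pi_sK$. Also $N_j\mathbf 1=\mu_j$, by (b) and (d).

Draw $(Z,U)$ from $J_s'$ and then $W$ from $K'(U,\cdot)$. Draw the potential outcomes independently with probabilities $N_j(U,W)/K'(U,W)$. The resulting law $P'$ is finite, has the same tables $\mu(u)\in D$, and satisfies exclusion in all arms of types R and C. Thus $P'\in\mathcal P$.

We have $J_s'N_j=J_sM_jK$ for type R by (a), and for type V by construction. Similarly, $\pi_s'N_j=\pi_sM_jK$ for type C by (c), and for type N by construction. So $P$ and $P'$ have the same observed distribution, while $\theta'-\theta=\varepsilon\delta(F)\ne0$. ∎

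## S2 Proofs of Corollaries 1 and 2

*Corollary 1.* Write $x=m_{00}$. Differentiating (1) gives
$$
\partial_xF=\frac{\omega(F)}{\omega(x)},\qquad\partial_x^2F=\frac{\omega(F)\{\omega'(F)-\omega'(x)\}}{\omega(x)^2}.
$$
For fixed $x$, varying the source risks moves $F$ through a neighbourhood of $x$.

In part 2, condition (2) says that $F$ is affine in $x$ for fixed source risks. By the second identity, this holds exactly when $\omega'$ is constant.

In part 1, condition (2) says that $F$ is affine in all three risks. Then $\partial_xF$ is constant, so $\omega$ is constant by the first identity. Conversely, constant $\omega$ gives $F=m_{00}+m_{11}-m_{10}$.

In part 3, $F$ is a function of $r$, so (2) holds. ∎

*Corollary 2.* Along a path from $0$ to $b$, the value $g(m_{0b})$ is the alternating sum of the values $g(m_{sa})$, with positive sign on arms traversed from trial to treatment. For each stated kind of path, this formula has the form (2).

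For necessity, we vary a table in $D_g$ by replacing $\alpha_s$ with $\alpha_s-t(s)$ and $\beta_a$ with $\beta_a+t(a)$, where $t$ is a small function on the vertices. This leaves an arm's risk unchanged whenever $t$ agrees at its endpoints.

*Identity.* Consider the subgraph of the arms allowed in part 1. If it does not connect $0$ to $b$, take $t$ to be a nonzero constant on the component of $b$ and zero elsewhere. Then $F$ changes while $r,v,c,\nu$ do not, contradicting (2).

*Logarithm.* Let $t$ vary over small functions that are constant on components of the subgraph of type R arms. Write $\sim$ for membership of the same component. Then $r$ is fixed, and $F$ is proportional to $\exp\{t(b)-t(0)\}$. The term $c^{\mathrm T}f(r)v$ is a linear combination of exponentials with exponents
$$
\{t(a)-t(0)\}+\{t(a')-t(s)\},
$$
where $(0,a)$ has type C, $(s,a')$ has type V, and either or both braces may be absent.

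Exponentials of distinct linear forms are linearly independent. If none of these exponents equals $t(b)-t(0)$, then (2) expresses $m_{0b}$ throughout $D_g$ as a fixed linear combination of the target's risks of type N. This is impossible, since $\beta_b$ can be varied alone.

So one of the exponents equals $t(b)-t(0)$. This requires one of the following: $0\sim b$; $a\sim b$; $0\sim s$ and $a'\sim b$; or $a\sim s$ and $a'\sim b$. Each case gives a path of the stated kind.

*Logit.* Suppose that no path of type R arms joins $0$ to $b$. Let $t=\tau$ on the component of $b$ in that subgraph, and $t=0$ elsewhere. Each arm's risk is a rational function of $e^\tau$ whose only possible poles are $-\exp\{\pm(\alpha_s+\beta_a)\}$. The function $F$ has a pole at $-\exp\{-(\alpha_0+\beta_b)\}$. Since $(0,b)$ is not an arm, we can choose the parameters so that this pole differs from all the others. Along this curve $r$ is constant and $F$ is not a polynomial in the risks of the arms, contradicting (2). ∎

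## S3 Proof of Proposition 1

Write $\bar f=E_\pi(f\mid\mu_{10},\mu_{11})$. Suppose that the stated event has positive probability together with $\mu_{11}>\mu_{10}$. The other case is the same, with convexity in place of concavity. Put $t=\varepsilon1(\mu_{11}>\mu_{10})$ and define
$$
Gf=(1-t)f+t\bar f,\qquad G^{-1}f=\bar f+\frac{f-\bar f}{1-t}.
$$
These operators are bounded and self-adjoint on $L_2(\pi)$. They fix functions of the source risks and commute with multiplication by them. Moreover, $G$ is a Markov kernel.

Let $j(z,u)$ be the density in the statement. Keep $\pi$ and the source risks, and set
$$
K'=GK,\qquad j'(z,\cdot)=G^{-1}j(z,\cdot),\qquad\mu_{00}'=G^{-1}\mu_{00}.
$$
Define $\mu_{01}'$ by (1), and draw the proxies and potential outcomes independently given $(U,S)$. For small $\varepsilon$, the density $j'$ is bounded above and away from zero, and $\mu_{00}'\in(0,1)$.

Completeness is preserved because $\int j'f\,d\pi=\int j\,G^{-1}f\,d\pi$. Bridge functions for polynomials in the source risks are unchanged. Hence the new law belongs to $\mathcal P$. For every bounded $h$,
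$$
\int j'\mu_{1ay}\,K'h\,d\pi=\int j\mu_{1ay}\,Kh\,d\pi,\qquad\int\mu_{00y}'\,K'h\,d\pi=\int\mu_{00y}\,Kh\,d\pi,
$$
so the observed distribution is unchanged.

Where $\mu_{11}>\mu_{10}$, the function $F$ is strictly concave in $m_{00}$. Since $\mu_{00}=(1-t)\mu_{00}'+t\bar\mu_{00}$, we have, suppressing the source risks,
$$
F(\mu_{00})\ge(1-t)F(\mu_{00}')+tF(\bar\mu_{00}).
$$
The conditional mean of $\mu_{00}'$ is $\bar\mu_{00}$. Wherever $t>0$ and the conditional variance is positive, Jensen's inequality makes $F(\bar\mu_{00})$ strictly larger than the conditional mean of $F(\mu_{00}')$. Elsewhere $\mu_{00}'=\mu_{00}$. Therefore $\theta>\theta'$. ∎

## S4 Proofs of Lemma 1 and Theorem 2

*Lemma 1.* If no trial records $Z$, then (2) is affine in the target's entries and is a system of order zero. Otherwise, write $f_{il}=P_{il}/Q$ with a common denominator that does not vanish on $r(D)$. Let $N$ bound the degrees of these polynomials, and let $P_{il,\alpha}$ and $Q_\alpha$ be their coefficients.

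Introduce an unknown $x_{l\alpha}$ for each component $v_l$ and each multi-index with $|\alpha|\le N$. For each $\alpha\ne0$, choose one $j$ with $\alpha_j>0$, and let $\alpha^-$ be $\alpha$ with that coordinate reduced by one. Impose
$$
x_{l\alpha}-r_jx_{l\alpha^-}=0\quad(\alpha\ne0),\qquad\sum_\alpha Q_\alpha x_{l\alpha}=v_l.
$$
This square system has the unique solution $x_{l\alpha}=v_lr^\alpha/Q(r)$. Each equation involves at most one entry of the table. Assign it to the trial of that entry, or to any trial recording $Z$ if it involves none. Finally,
$$
F=\gamma^{\mathrm T}\nu+\sum_{i,l,\alpha}c_iP_{il,\alpha}x_{l\alpha},
$$
which has the form (3). ∎

*Theorem 2.* By (S1), the function $h^u$ solves (4) and satisfies $E\{\tilde\ell_0+\tilde\ell^{\mathrm T}h^u(W)\mid S=0\}=\theta$. Hence $\Theta(h^u,q)=\theta$ for all $q$. The same identities show that (6) implies (5).

Let $\langle q,h\rangle=\sum_iE\{q_i(Z)\tilde L_ih(W)\mid S=s(i)\}$. Equations (4) and (5) give
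$$
\begin{aligned}
\Theta(h,q)&=E(\tilde\ell_0\mid S=0)+\langle q^*,h\rangle+\langle q,h^*-h\rangle\\
&=\Theta(h^*,q^*)-\langle q-q^*,h-h^*\rangle.
\end{aligned}
$$
Taking $(h,q)=(h^u,q^*)$ shows that $\Theta(h^*,q^*)=\theta$. This proves (7).

By boundedness, the $L_2$ distance between $\psi_s(\hat h,\hat q)$ and $\psi_s(\bar h,\bar q)$ is at most a constant times $\|\hat h-\bar h\|+\|\hat q-\bar q\|$. Condition on the training halves and apply Chebyshev's inequality. The estimate from one split then equals
$$
\Theta(\hat h,\hat q)+\sum_s(\mathbb P_s-P_s)\psi_s(\bar h,\bar q)+o_P(n^{-1/2}),
$$
where $P_s$ is the law in trial $s$ and $\mathbb P_s$ is the empirical law of its evaluation half.

In part 1, $\Theta(\hat h,\hat q)$ converges in probability to $\Theta(\bar h,\bar q)$, which equals $\theta$ by (7). In part 2, (7) and the Cauchy–Schwarz inequality give $\Theta(\hat h,\hat q)-\theta=o_P(n^{-1/2})$. Averaging the two splits and applying the central limit theorem completes the proof. ∎

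## S5 Proof of Theorem 3

### Part 1

A constant $F$ has a system of order zero, so assume that $F$ is nonconstant. Let $T$ be the number of trials.

*Step 1: tables in general position.* Let $\mathcal F$ be the space of functions on $D$ of the form $P(r)+F\,Q(r)$, where $P$ and $Q$ are polynomials of degree at most $d+1$. Put $N=\dim\mathcal F$, and fix
$$
k\ge\max\{3,N(d+1)^{T+1}\}.
$$
Choose $m^1,\dots,m^k\in D$ such that the values $F(m^u)$ are distinct and no nonzero member of $\mathcal F$ vanishes at $N$ of these tables.

Such a choice exists. The determinant of a basis of $\mathcal F$ evaluated at $N$ tables is an analytic function of their parameters, and it is not identically zero. The same is true of the difference of two values of $F$. Almost every choice of parameters avoids these finitely many zero sets.

Consider finite laws with $\mu(u)=m^u$. Fix the matrices $J_s$, and hence the laws $\pi_s$ of $U$. The value $\theta=\sum_u\pi_0(u)F(m^u)$ does not depend on $K$, which we choose in Step 3. Write $K_u$ for the $u$th row of $K$.

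*Step 2: restrictions implied by robustness.* For $h=\{h(w)\}_{w\le k}\in\mathbb R^{kd}$, define vectors in $\mathbb R^k$ by
$$
\phi_s(m,\xi)_w=\sum_{a,y}p_{sa}m_{say}\Psi_{say}\{\theta,h(w),\xi\},\qquad\Delta_{s\xi}(m)=\phi_s(m,\xi)-\phi_s(m,0).
$$
These are affine in the entries of the arms of trial $s$. Let $\mathcal R_u(h)$ be the span of the vectors $\Delta_{s\xi}(m^u)$ over all $s$ and $\xi$, and let $d_u(h)$ be its dimension. By continuity, vectors $\xi$ with rational coordinates suffice to span it.

The mean of the estimating function at $t=\theta$ is
$$
\sum_{s,z,u}J_s(z,u)\,K_u\cdot\phi_s\{m^u,q(s,z)\}. \tag{S2}
$$
At $h=h_0$, this vanishes for every $q$. Compare $q=0$ with the function that equals $\xi$ at one pair $(s,z)$ and zero elsewhere. We obtain $\sum_uJ_s(z,u)\,K_u\cdot\Delta_{s\xi}(m^u)=0$ for every $z$. Since $J_s$ is invertible, $h=h_0$ satisfies
$$
K_u\perp\mathcal R_u(h)\qquad(u=1,\dots,k). \tag{S3}
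$$
Because $K_u\cdot\mathbf 1=1$, condition (S3) also implies $\mathbf 1\notin\mathcal R_u(h)$.

*Step 3: the dimension count.* We claim that, for almost every stochastic matrix $K$, every $h$ satisfying (S3) has
$$
\sum_ud_u(h)\le kd. \tag{S4}
$$

Suppose that $(K,h)$ satisfies (S3) and violates (S4). For each $u$, select $d_u$ vectors $\Delta_{s\xi}(m^u)$ with rational $\xi$ that form a basis of $\mathcal R_u(h)$. Together with $\mathbf 1$ they are linearly independent, so we can also select $d_u+1$ coordinates on which they have a nonzero minor. There are only countably many such selections.

Fix one selection. On the open set of $h$ where its minors are nonzero, consider the selected orthogonality equations together with $K_u\cdot\mathbf 1=1$. By Cramer's rule, they express $K$ as a locally Lipschitz function of $h$ and the unselected entries of $K$. The number of these variables is
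$$
kd+\sum_u(k-1-d_u)<k(k-1).
$$
The image is therefore a null set in the $k(k-1)$-dimensional space of matrices with unit row sums. A countable union of null sets is null, which proves the claim.

Fix an invertible stochastic $K$ with positive entries outside this null set, and let $h=h_0$ for the resulting law. By (S4), at least $k/(d+1)$ classes have $d_u\le d$.

*Step 4: recovering $F$ from the restrictions.* Consider another finite law $P'$ with the same tables and the same $J_s$ for $s\ne0$. Let its target law $\pi_0'$ be any positive probability vector, and let its matrix $K'$ satisfy $K_u'\perp\mathcal R_u(h)$ for all $u$.

Evaluate the estimating function under $P'$ at the original $\theta$ and $h$. By (S2), its mean is, for every $q$,
$$
\sum_u\pi_0'(u)\,K_u'\cdot\phi_0(m^u,0)+\sum_{s\ne0}\sum_u\pi_s(u)\,K_u'\cdot\phi_s(m^u,0). \tag{S5}
$$
Take $q$ to be the function $q_0$ belonging to $P'$. Double robustness at $P'$ shows that (S5) vanishes exactly when
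$$
\sum_u\pi_0'(u)F(m^u)-\theta=0.
$$
These are two affine functions of $\pi_0'$ with the same zero set in the open simplex. The zero set contains $\pi_0$, and the second function is nonconstant. The functions are thus proportional with a nonzero factor, and so
$$
K_u'\cdot\phi_0(m^u,0)=\lambda(K')F(m^u)+\beta(K')\quad\text{for all }u,\qquad\lambda(K')\ne0.
$$

Now let $K'$ differ from $K$ only in row $u$, by a small vector orthogonal to both $\mathcal R_u(h)$ and $\mathbf 1$. Two unchanged rows have distinct values of $F$, so $\lambda$ and $\beta$ are unchanged. The added vector is therefore orthogonal to $\phi_0(m^u,0)$. Writing $\lambda=\lambda(K)$ and $\beta=\beta(K)$, we conclude by linearity that
$$
\kappa\perp\mathcal R_u(h),\quad\kappa\cdot\mathbf 1=1\quad\Longrightarrow\quad\kappa\cdot\phi_0(m^u,0)=\lambda F(m^u)+\beta. \tag{S6}
$$

*Step 5: one system for many classes.* For each class with $d_u\le d$, choose a basis of $\mathcal R_u(h)$ among the vectors $\Delta_{s\xi}(m^u)$, and record how many basis vectors come from each trial. There are at most $(d+1)^T$ possible records. By the choice of $k$, some set $I$ of $N$ classes shares a record. Let $d_*\le d$ be their common dimension.

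For $u\in I$, let $R^u(m)$ be the $d_*\times k$ matrix whose rows are the chosen functions $\Delta_{s\xi}(m)$, ordered by trial. Set
$$
R(m)=\sum_{u\in I}\tau_uR^u(m).
$$
Each row of $R$ is affine in the entries of a single trial, and the rows of $R(m^u)$ lie in $\mathcal R_u(h)$. The matrix $R(m^u)$ has rank $d_*$ when $\tau$ is the $u$th unit vector. Hence, for generic $\tau$, its rows span $\mathcal R_u(h)$ for all $u\in I$ simultaneously.

Since $\mathbf 1\notin\mathcal R_u(h)$, the restriction of $R(m^u)$ to $\mathbf 1^\perp$ still has rank $d_*$. A generic $k\times d_*$ matrix $C$ with $\mathbf 1^{\mathrm T}C=0$ therefore makes $R(m^u)C$ invertible for every $u\in I$. With $e_1$ the first unit vector, define
$$
L=RC,\qquad b=-Re_1,\qquad\ell=\lambda^{-1}C^{\mathrm T}\phi_0(\cdot,0),\qquad\ell_0=\lambda^{-1}\{e_1\cdot\phi_0(\cdot,0)-\beta\}.
$$
These coefficients have the form required of a bridge system. If $d_*=0$, the matrices are empty and $\det L=1$.

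At $m^u$ with $u\in I$, the vector $\kappa=e_1+CL^{-1}b$ satisfies $R\kappa=0$ and $\kappa\cdot\mathbf 1=1$. By (S6), equation (3) holds at these $N$ tables. Thus
$$
(F-\ell_0)\det L-\ell^{\mathrm T}\mathrm{adj}(L)\,b
$$
is a member of $\mathcal F$ that vanishes at $N$ of the chosen tables. By Step 1, it vanishes on $D$. This proves part 1.

### Part 2

Part 1 shows that the existence of a doubly robust estimating function makes $F$ rational.

Conversely, write a rational $F$ as $P/Q$ with coprime polynomials. Then $Q$ has no zero on $r(D)$. Indeed, near such a zero the analytic function $F$ would extend holomorphically, and $P=FQ$ would vanish on the local zero set of $Q$. That set has complex codimension one, whereas the common zeros of coprime polynomials have codimension at least two.

Lemma 1 now supplies a bridge system. Every finite law satisfies Assumption 4, so (7) shows that $\psi_S(h,q)/\mathrm{pr}(S)-t$ is a doubly robust estimating function. ∎

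## S6 Proof of Corollary 3

*Part 1.* The admissible triples in (1) form a connected open set, because they form an open convex set in the coordinates $g(m_{sa})$. By Theorem 3, it suffices to determine when (1) is rational.

Suppose that it is. Its reduced denominator does not vanish on admissible triples, as shown in §S5. For small $t$, the map
$$
\varphi_t(x)=g^{-1}\{g(x)+t\}
$$
is then rational in $x$ near $1/2$, with rational inverse $\varphi_{-t}$. Degrees of rational maps multiply under composition, so $\varphi_t$ is a Möbius map. It therefore satisfies $2\varphi_t'\varphi_t'''=3(\varphi_t'')^2$. Differentiate this identity at $t=0$, using $\varphi_t(x)=x+t\omega(x)+O(t^2)$. The result is $\omega'''=0$ near $1/2$, and hence on $(0,1)$ by analyticity.

Conversely, suppose that $\omega$ is a polynomial of degree at most two. Integrating $1/\omega$ shows that $g$ is an affine function of either $M$ or $\log M$, for a Möbius map $M$; complex coefficients are allowed here. Accordingly, $M(F)$ equals
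$$
M(m_{00})+M(m_{11})-M(m_{10})\qquad\text{or}\qquad M(m_{00})M(m_{11})/M(m_{10}).
$$
So $F$ is rational, and its coefficients can be taken real because $F$ is real-valued.

Such a link maps onto $\mathbb R$ only if $\omega(0)=\omega(1)=0$. Then $\omega$ is proportional to $x(1-x)$, and $g$ is an affine function of the logit.

*Part 2.* Number the arms $1,\dots,2J+1$ along the path. Let $x_i$ be the risk in arm $i$ for odd $i$, and one minus that risk for even $i$. Then
$$
F=\frac{\prod_ix_i}{Q},\qquad Q=\prod_ix_i+\prod_i(1-x_i).
$$
Consider the cyclic system
$$
x_iz_i+(1-x_i)z_{i+1}=x_1\,1(i=1)\qquad(i=1,\dots,2J+1),\qquad z_{2J+2}=z_1.
$$
Its order is odd, so its determinant is $Q>0$. Cramer's rule gives $z_1=F$. This is a bridge system of order $2J+1$, and by (7) it yields a doubly robust estimating function of that order.

Conversely, suppose that a doubly robust estimating function has order $d$. By Theorem 3, $F\det L$ is a polynomial for some system of order at most $d$ with $\det L\not\equiv0$. No $x_i$ divides $Q$, so $Q$ divides $\det L$.

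The degree of $\det L$ in the risks of a given trial is at most the number of rows assigned to that trial. The polynomial $Q$ has degree one in the target risk, since the coefficient of $x_1$ is $\prod_{i>1}x_i-\prod_{i>1}(1-x_i)\not\equiv0$. It has degree two in the risks of each source trial, since the coefficient of $x_{2j}x_{2j+1}$ is
$$
\prod_{i\ne2j,2j+1}x_i+\prod_{i\ne2j,2j+1}(1-x_i)>0.
$$
Hence the target needs at least one row and each source trial needs at least two, so $d\ge2J+1$. ∎
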